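# Eliminating Lexical Ambiguity from Lambek Grammars while Preserving Meaning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a Lambek Grammar can be replaced by a rigid one, with one category and one meaning per word, that gives the same readings to the same sentences. The types of the words may be shifted and the goal category may be changed. With unrestricted λ-terms, the replacement is always possible. When types are shifted by wirings (one-to-one co-indexations of basic types), it is possible exactly when the counts of the words lift to a free group. When the wirings must not create loops, exactly one more obstruction appears, a parity, provided that every sentence involves every basic type. Both obstructions apply to shifts by linear λ-terms. As a consequence, rigid loop-free grammars are not learnable in Gold's model from unshifted types, even when the readings are supplied.

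*Key words:* Lambek Grammars, rigid grammars, type shifting, Typed Examples, learnability in Gold's model

## 1 Introduction

Learnability results for categorial grammars usually rest on a limitation of lexical ambiguity. Kanazawa [10] learns AB-Categorial Grammars with a bounded number of categories per word, in Gold's model [8]. Rigid Lambek Grammars are learnable from proof structures [3], but not from strings [7]. Dudau Sofronie and Tellier [6] obtain learnability from Typed Examples, in which each word comes with its semantic type. They require that a word have only one category of each type.

This requirement excludes the usual treatment of determiners, which have one category in subjects and another, of the same type, in objects. The authors of [6] also note that their expressiveness result for AB grammars has no counterpart for Lambek Grammars. Semantics offers a classical remedy, Montague's strategy of giving a word a single, higher type that covers all its uses (see [16]). We ask how far this remedy goes. When can a lexicon be made rigid, by shifting types, without changing the sentences or their meanings?

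For strings alone the answer is known. Safiullin [20] proved that rigid Lambek Grammars with an arbitrary goal category generate every context-free language without the empty word. Kuznetsov [13] gave a detailed proof and extended it to empty antecedents, and Vishnikin and Okhotin [21] obtained a homomorphic version for AB grammars. For meanings, Kanazawa and Salvati [11] showed that Lambek Grammars define the same relations as suitable context-free grammars, but they allow lexical ambiguity.

We answer the question for three kinds of shifts, with an arbitrary goal category as in Safiullin's theorem.

1. With arbitrary λ-terms, there is no obstruction.
2. With wirings, there is exactly one obstruction, which lies in a free group.
3. With wirings that create no loop, there is a second one: the *sign* of a reading must be a sum of contributions of its words. The two conditions are sufficient when every sentence involves every basic type.

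Wirings are the graphs of Kelly and Mac Lane [12]. They occur in linguistics as co-indexed categories [4] and in tensor-based semantics [5]. The linear shifts studied by van Benthem [2] are loop-free wirings, so both obstructions apply to them. For instance, the two categories of a determiner can be merged by loop-free wirings, whereas a free order of subject and object cannot be expressed by any rigid loop-free grammar.

Our categories follow the plan of Safiullin's proof (Greibach form, sentinels, and Pentus's common upper bounds [17]), with a different selection device. The sign is the classical Pfaffian sign of a matching, which also governs coherence for invertible objects in symmetric monoidal categories [9]. To show that no third obstruction exists, we compute inside an alternating group, using a theorem of Maurer and Rhodes [14] in the spirit of Barrington [1].

Section 2 gives the definitions. Section 3 proves the main theorem and draws its consequences for learning.

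## 2 Preliminaries

### 2.1 The Lambek Calculus

We use the associative calculus without product and with non-empty antecedents. Categories are built over a countably infinite set $\mathcal B$ of basic categories, which contains $S$. We write $B/A$ and $A\backslash B$ for the categories noted $/(A,B)$ and $\backslash(A,B)$ in [6], and we put

$$B/(A_1,\dots,A_k)=(\cdots(B/A_k)\cdots)/A_1,\qquad (A_1,\dots,A_k)\backslash B=A_k\backslash(\cdots(A_1\backslash B)\cdots).$$

If $b$ is basic and $k\ge0$, the category $b/(A_1,\dots,A_k)$ is *right-looking*, with *head* $b$. The *length* of a category is its number of occurrences of basic categories. Its *image* in the free group over $\mathcal B$ is given by $[b]=b$, $[B/A]=[B][A]^{-1}$ and $[A\backslash B]=[A]^{-1}[B]$. The image of a sequence is the product of the images.

Proofs are cut-free and have basic axioms. We identify proofs with the same axiom links, so a sequent has finitely many proofs. The links determine the λ-term of a proof up to βη-equality. We use three standard facts (see [15, 13]) and two theorems of Pentus.

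- **(F1)** For non-empty $\Gamma$, the proofs of $\Gamma\vdash B/A$ are those of $\Gamma,A\vdash B$, and symmetrically for $A\backslash B$.
- **(F2)** Let $b$ be basic and let all categories of $\Gamma$ be right-looking. A proof of $\Gamma\vdash b$ consists of a decomposition $\Gamma=b/(A_1,\dots,A_k),\Gamma_1,\dots,\Gamma_k$, the link between the two occurrences of $b$, and proofs of the sequents $\Gamma_j\vdash A_j$.
- **(F3)** When two proofs are composed by a cut, following their links creates no closed cycle and gives a proof of the conclusion. Its term is obtained by substitution.
- **(F4)** [18] A derivable sequent whose categories have length at most $\mu$ can be obtained, by cuts alone, from derivable sequents with one or two antecedent categories in which all categories have length at most $\mu$.
- **(F5)** [17] The two sides of a derivable sequent have the same image. If $\Gamma_1,\dots,\Gamma_l$ are non-empty sequences with the same image, there is a category $C$, possibly with products, such that $\Gamma_i\vdash C$ for all $i$.

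In (F5), $C$ can be taken without products. Indeed, define a product-free category $C^+$ and a product-free sequence $C^-$, with $C\vdash C^+$ and $C^-\vdash C$, as follows. Put $b^+=b^-=b$. Let $(A\cdot B)^-$ be $A^-,B^-$, and let $(A\cdot B)^+=b/((A^+,B^+)\backslash b)$ for any basic $b$. Let $(B/A)^+=B^+/(A^-)$, and let $(B/A)^-$ be $B^-$ with its last member $D$ replaced by $D/A^+$. The case of $\backslash$ is symmetric. Now replace $C$ by $C^+$.

### 2.2 Semantic Types and Wirings

**Definition 1 (Types and Typing Functions)** *Let $\Theta$ be a finite set of basic types containing $t$. Types are built from $\Theta$ by forming $(u,v)$, the type of functions from $u$ to $v$. As in [6], a typing function $h$ maps categories to types, satisfies $h(S)=t$ and $h(B/A)=h(A\backslash B)=(h(A),h(B))$, and never gives the same basic type to two basic categories.*

**Definition 2 (Wirings)** *An interface is a finite sequence of ports. Each port has a colour in $\Theta$ and is an input or an output. Types are interfaces: a basic type is one output, and $(u,v)$ is $u$ with inputs and outputs exchanged, followed by $v$. For each colour, $Count(u)\in\mathbb Z^\Theta$ gives the number of outputs of $u$ minus its number of inputs.*

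*The sources of $u_1,\dots,u_n\Rightarrow v$ are the outputs of the $u_i$ and the inputs of $v$. The other ports are sinks. A wiring is a colour-preserving bijection from sources to sinks.*

A wiring exists exactly when $\sum_i Count(u_i)=Count(v)$. Wirings are composed, as in a cut, by following wires through the common interface. The closed cycles that may appear are called *loops* and are deleted. Composition is associative, and the total number of loops does not depend on the order of the compositions.

A linear λ-term has a wiring, given by its axiom links, and composing such wirings never creates a loop [12]. A Lambek proof $\pi$ has a wiring $h(\pi)$, in which each link on $b$ becomes a bundle with one wire for each port of $h(b)$.

**Example 1** *Give "John" and "Mary" the type $e$, and "follows" the type $(e,(e,t))$. The sentence "John follows Mary" has two wirings $e,(e,(e,t)),e\Rightarrow t$. They correspond to the two ways of distributing the roles.*

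**Definition 3 (Grammars with Meanings)** *Let $\Sigma$ be a finite vocabulary. A grammar consists of a typing function $h$, a finite set of entries $\langle a,A,p\rangle$ with $a\in\Sigma$ and $A$ a category, and a goal $\langle H,q\rangle$ with $H$ a category. We call $p$ and $q$ recipes.*

- *In a λ-grammar, $p$ and $q$ are closed simply typed λ-terms, possibly with constants, of types $h(A)$ and $(h(H),t)$.*
- *In a wired grammar, each word has a given type $\tau(a)$, and the recipes are wirings $p:\tau(a)\Rightarrow h(A)$ and $q:h(H)\Rightarrow t$.*

*An analysis of $a_1\dots a_n$ is a choice of entries $\langle a_i,A_i,p_i\rangle$ and of a proof $\pi$ of $A_1,\dots,A_n\vdash H$. Its reading is the composite of the $p_i$, of $\pi$ and of $q$. This is a βη-normal term of type $t$ in the first case, and a wiring $\tau(a_1),\dots,\tau(a_n)\Rightarrow t$ in the second.*

*$R(G)$ is the set of pairs (sentence, reading), and grammars with the same set are equivalent. A grammar is rigid if each word has at most one entry. A wired grammar is loop-free if no analysis creates a loop.*

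Equivalent wired grammars share $\Sigma$ and $\tau$, but may have different typing functions. The grammars of [6] are the wired grammars with identity recipes and goal $S$, when $\Sigma$ is the set of pairs ⟨word, type⟩. The restriction imposed there is then rigidity. If $S$ is not otherwise used, a goal $H$ can be traded for the goal $S$ and a final full stop of category $H\backslash S$.

### 2.3 Greibach Systems

**Definition 4 (Greibach System)** *A Greibach system has finitely many nonterminals $N$, each with an interface $\tau(N)$, a start symbol $N_0$ and a wiring $q:\tau(N_0)\Rightarrow t$. It has finitely many rules*

$$r:\ N\to a\,N_1\dots N_k,\qquad\text{each with a wiring}\quad f_r:\tau(a),\tau(N_1),\dots,\tau(N_k)\Rightarrow\tau(N).$$

*The reading of a derivation from $N_0$ is the composite of its wirings and of $q$. The system is loop-free if no such composite has a loop. In the λ-version, $\tau(N)$ is a type, $q$ is a closed term, and $r$ carries a closed term $M_r$ taking arguments of types $\tau(N_1),\dots,\tau(N_k)$ to a result of type $\tau(N)$.*

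We always delete the nonterminals and rules that occur in no complete derivation. We also leave aside the trivial case of an empty relation.

For λ-terms, the next lemma is essentially in [11]. We give a proof that also covers wirings, using the classical left-corner transformation [19].

**Lemma 1** *For every grammar $G$, some Greibach system generates $R(G)$. If $G$ is loop-free, so is the system.*

**Proof** Let $\mu$ bound the lengths of the categories of $G$. Let $\mathcal C$ be the finite set of categories of length at most $\mu$ built from $S$ and the basic categories of $G$. The nonterminals are the members of $\mathcal C$ and the categories $X\backslash Z$ with $X,Z\in\mathcal C$. We put $\tau(N)=h(N)$ and $N_0=H$, and we keep $q$.

For each entry $\langle a,A,p\rangle$ and each proof of $A,N_1,\dots,N_k\vdash N$ with $k\le2$, take a rule $N\to aN_1\dots N_k$ carrying the composite of $p$ and that proof. By (F3), every complete derivation gives an analysis with the same reading and at least as many loops.

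Conversely, consider the proof $\pi$ of an analysis. Give each of its links a new basic category. The resulting sequent is derivable and has only one possible linking. Apply (F4) to it, restore the original names, and rename any other basic category to $S$. This expresses $\pi$ itself as a composite of proofs with one or two antecedents over $\mathcal C$. A one-word analysis is already a rule. Otherwise, merge the unary steps into adjacent binary ones, so that $\pi$ becomes a binary tree of proofs $X,Y\vdash Z$.

Call such a tree *closed* if all its leaves carry entries. Call it *open* if it has several leaves and all but the leftmost one, of category $X$, carry entries. We show that a closed tree with root $Z$ is matched by a derivation from $Z$, and that an open tree, after abstraction of $X$, is matched by a derivation from $X\backslash Z$. The induction is on the number of entries.

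- In a closed tree, let $A$ be the first leaf. If it is the only one, use the identity $A\vdash A$. Otherwise open it, and use the application $A,A\backslash Z\vdash Z$.
- In an open tree, let $X,Y\vdash X'$ be the step involving the open leaf, and let $A$ be the first leaf under $Y$. This step and two applications prove $A,\ A\backslash Y,\ X'\backslash Z\vdash X\backslash Z$. We omit $A\backslash Y$ if $A$ is the only leaf under $Y$, and $X'\backslash Z$ if $X'$ is the root. The remaining nonterminals correspond to open trees with fewer entries. ∎

## 3 Rigid Grammars with Prescribed Meanings

We state the theorem and show that its conditions are necessary. We then describe the construction that proves them sufficient.

### 3.1 Rigidity Theorem

**Definition 5 (Sign)** *Let $f$ be a wiring of $u_1,\dots,u_n\Rightarrow v$, and let $\theta\in\Theta$. List the ports of colour $\theta$ in two ways:*

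1. *those of $u_1,\dots,u_n$ from left to right, followed by those of $v$ from right to left;*
2. *wire by wire, with each source just before its sink.*

*Let $s_\theta(f)\in\mathbb Z_2$ be the parity of the permutation between the two lists. It does not depend on the order of the wires. Let $\mathrm{sgn}_\theta(f)$ be $s_\theta(f)$ plus the number of $\theta$-inputs of $v$, modulo 2. The sign of $f$ is the vector $\mathrm{sgn}(f)\in\mathbb Z_2^\Theta$.*

Two wirings with the same interfaces have the same sign exactly when they differ by an even permutation in each colour.

**Definition 6 (The Two Conditions)** *Let $R$ be a set of pairs (sentence, wiring), and let $\mathbb F(\Theta)$ be the free group over $\Theta$.*

- **(FG)** *There is a map $\phi:\Sigma\to\mathbb F(\Theta)$ such that the exponent sums of $\phi(a)$ are $Count(\tau(a))$, and $\phi(a_1)\cdots\phi(a_n)$ is the same for all sentences $a_1\dots a_n$ of $R$.*
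- **(Par)** *There are $\delta_0\in\mathbb Z_2^\Theta$ and $\delta:\Sigma\to\mathbb Z_2^\Theta$ such that $\mathrm{sgn}(f)=\delta_0+\sum_i\delta(a_i)$ for all $(a_1\dots a_n,f)\in R$.*

*$R$ is full if, for every sentence and every $\theta\in\Theta$, some word of the sentence has $\theta$ in its type.*

**Theorem 1**

1. *Every λ-grammar is equivalent to a rigid λ-grammar.*
2. *A wired grammar $G$ is equivalent to a rigid wired grammar if and only if $R(G)$ satisfies (FG).*
3. *The relation of every rigid loop-free grammar satisfies (FG) and (Par). Conversely, if $G$ is loop-free and $R(G)$ is full and satisfies (FG) and (Par), then $G$ is equivalent to a rigid loop-free grammar.*

### 3.2 Necessity of the Conditions

**Lemma 2** *If composing $f$ with $g$ creates $\ell_\theta$ loops of colour $\theta$, then*
$$\mathrm{sgn}_\theta(g\circ f)=\mathrm{sgn}_\theta(f)+\mathrm{sgn}_\theta(g)+\ell_\theta .$$
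*In particular, identities have sign $0$.*

**Proof** Let $u$ be the common interface, and consider only the colour $\theta$. Insert the first list of $f$ into the first list of $g$, just before the ports of $u$. The inserted list has even length. Hence the combined list has parity $s_\theta(f)+s_\theta(g)$ with respect to the list of all the wires.

The two copies of the ports of $u$ are now nested, and we remove them pair by pair from the middle. Each pair consists of a sink and a source. The sink comes first when the port is an output of $u$. When it is an input, we first exchange the two copies, which changes the parity.

If the two copies lie on different wires, make these wires consecutive in the second list. The pair is then adjacent and in the same order in both lists. Deleting it joins the wires and preserves the parity. If the two copies lie on the same wire, their order is opposite in the two lists. Deleting them closes a loop and changes the parity.

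Thus $s_\theta(g\circ f)$ is $s_\theta(f)+s_\theta(g)+\ell_\theta$ plus the number of $\theta$-inputs of $u$, which is the claim. For identities, apply it to $id\circ id=id$. ∎

In the next lemma, $h$ may assign to the basic categories arbitrary interfaces, possibly empty, over any set of colours.

**Lemma 3** *There is a map $\varepsilon$ from categories to signs such that every proof $\pi$ of $A_1,\dots,A_n\vdash B$ satisfies*
$$\mathrm{sgn}(h(\pi))=\varepsilon(A_1)+\dots+\varepsilon(A_n)+\varepsilon(B).$$
*Moreover, $\varepsilon_\theta(A)=0$ if $h(A)$ has no port of colour $\theta$.*

**Proof** Put $\varepsilon(b)=0$ for basic $b$. Let $app$ be the wiring of the application $B/A,A\vdash B$, and put
$$\varepsilon(B/A)=\varepsilon(A)+\varepsilon(B)+\mathrm{sgn}(app).$$
Define $\varepsilon(A\backslash B)$ in the same way from $A,A\backslash B\vdash B$. The last assertion is then clear.

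The formula holds for axioms. The conclusion of a left rule is the composite of its two premises with $app$. The premise of a right rule is the composite of its conclusion with $app$. By (F3) these compositions have no loop, so Lemma 2 gives the formula by induction on $\pi$. ∎

In particular, two proofs of the same sequent always differ by an even permutation of their links.

**Proof (of necessity in Theorem 1)** Consider a rigid wired grammar with entries $\langle a,A_a,p_a\rangle$ and goal $\langle H,q\rangle$. Let $\psi$ be a group morphism that sends each basic category $b$ to an element of $\mathbb F(\Theta)$ with exponent sums $Count(h(b))$. Put $\phi(a)=\psi([A_a])$.

The exponent sums of $\phi(a)$ are $Count(h(A_a))$, which equals $Count(\tau(a))$ because $p_a$ exists. By (F5), every sentence is mapped to $\psi([H])$. For a word without an entry, any $\phi(a)$ with the right exponent sums will do. So (FG) holds.

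If the grammar is loop-free, Lemmas 2 and 3 give (Par), with $\delta(a)=\mathrm{sgn}(p_a)+\varepsilon(A_a)$ and $\delta_0=\mathrm{sgn}(q)+\varepsilon(H)$. ∎

### 3.3 Construction of a Rigid Grammar

By Lemma 1 we may start from a Greibach system. We first build the categories, then equip them with λ-terms, and finally with wirings.

#### 3.3.1 Categories

In the wired case, let $\phi$ be given by (FG). In the λ-case, let $\phi$ be constantly $1$. Two strings derived from the same nonterminal $N$ can be exchanged in a sentence, so they have the same value, noted $\phi(N)$. Every rule then satisfies
$$\phi(N)=\phi(a)\phi(N_1)\cdots\phi(N_k).$$

Take new basic categories $z$, $c$, $m$, one $s_N$ for each nonterminal, and one $x_\theta$ for each basic type. We identify $\mathbb F(\Theta)$ with the free group over the $x_\theta$.

The images of the categories built with $/$ alone contain the generators and are closed under $(u,v)\mapsto uv^{-1}$. So they form the whole group. Choose such a category $X_N$, over the new basic categories, with $[X_N]=z^{-1}\phi(N)s_N$, and put
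$$S_N=s_N/X_N,\qquad H_N=z/S_N .$$
Then $[S_N]=\phi(N)^{-1}z$ and $[H_N]=\phi(N)$.

Let $r_1,\dots,r_l$ be the rules of a word $a$. (A word without rules gets no entry.) For $r_i:N\to aN_1\dots N_k$, put
$$B_i=c/(m,H_{N_1},\dots,H_{N_k},S_N).$$
We have $[H_{N_1}]\cdots[H_{N_k}][S_N]=\phi(a)^{-1}z$, so all the $B_i$ have the same image. Put $E_1=B_1$, and $E_i=B_i/B_{i-1}$ for $i>1$. Consider the *side sequents*
$$m,E_l,\dots,E_{i+1}\vdash J\qquad\text{and, if }i>1,\qquad E_{i-1},\dots,E_1\vdash B_{i-1}. \tag{1}$$
The second is derivable by application. The antecedent of the first has image $m$ for every $i$. By (F5), we can therefore choose a product-free $J$ that makes it derivable for all $1\le i\le l$. We rename to $z$ any basic category of $J$ that is not one of the new ones.

The only category of $a$ is
$$K_a=z/(\Gamma_a\backslash z),\qquad\text{where}\qquad \Gamma_a=z/(J,c),\ m,\ E_l,\dots,E_1,\ m .$$
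The goal category is $H_{N_0}$. Informally, $\Gamma_a$ lays out all the rules of $a$ in a row. A proof selects one of them, and the side sequents absorb the others.

**Lemma 4** *The proofs of $K_{a_1},\dots,K_{a_n}\vdash H_N$ are obtained exactly by choosing a derivation of $a_1\dots a_n$ from $N$ and, for each occurrence of a rule $r_i$ in it, proofs of the sequents (1).*

**Proof** First, if $A=b/(A_1,\dots,A_k)$ is built with $/$ alone, then $A\vdash A$ has only the identity proof. Indeed, in $A,A_1,\dots,A_k\vdash b$, each of the $k$ non-empty segments given by (F2) is a single category, and induction applies.

We now argue by induction on $n$. Put $a=a_1$ and $\Pi=K_{a_2},\dots,K_{a_n},S_N$. By (F1) and (F2), a proof of the given sequent amounts to a proof of $K_a,\Pi\vdash z$, and then of $\Gamma_a,\Pi\vdash z$.

All these categories are right-looking. So the sequence $m,E_l,\dots,E_1,m,\Pi$ is split into a part proving $J$ and a part proving $c$. The latter starts with a category whose head is $c$, hence with some $E_i$. The former is thus a proof of the first sequent of (1).

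Write $r_i$ as $N'\to aN_1\dots N_k$. The arguments of $E_i$ are $B_{i-1}$ (if $i>1$), then $m,H_{N_1},\dots,H_{N_k},S_{N'}$. They share out the sequence $E_{i-1},\dots,E_1,m,\Pi$. By (F2), the segment proving $m$ is the single category $m$. What precedes it proves the second sequent of (1), and what follows it is $\Pi$.

The last segment $\Pi'$ satisfies $\Pi',X_{N'}\vdash s_{N'}$, so its first category has head $s_{N'}$. This forces $\Pi'=S_N$ and $N'=N$, and the proof of this segment is the identity. The other segments are non-empty sequences of lexical categories proving $H_{N_1},\dots,H_{N_k}$, and the induction hypothesis applies to them.

Conversely, any such choices assemble into a proof by the same steps. ∎

We record the links of these proofs. Fix a rule $r=r_i:N\to aN_1\dots N_k$. In $K_a$, the head $z$ and the argument $S_N$ of $E_i$ together form a copy of $H_N$. This copy and the arguments $H_{N_1},\dots,H_{N_k}$ of $E_i$ are the *outer* part of $K_a$ for $r$. The rest is *inner*.

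The copy of $H_N$ is linked identically to the corresponding argument of the parent word, or to the goal. The inner occurrences are linked among themselves by a matching $g$, which depends only on the proofs chosen for (1). Let $\mathcal I_r$ be the finite non-empty set of these matchings.

Each $g\in\mathcal I_r$, with identity links on the outer part, gives a proof
$$\pi_g\quad\text{of}\quad K_a,H_{N_1},\dots,H_{N_k}\vdash H_N .$$
For a basic category $b$, let $g_b$ be the part of $g$ that links occurrences of $b$. All occurrences of $c$ are inner, whatever the rule. Moreover **$g_c$ determines $r$**, because the argument $c$ of $z/(J,c)$ is linked to the head of $E_i$.

#### 3.3.2 Lambda Terms

**Proof (of Theorem 1, part 1)** Let $\omega=(t,t)$. Put $h(s_N)=(\tau(N),\omega)$, and $h(b)=\omega$ for the other new basic categories. Every category built from them has a type ending in $(t,t)$. It therefore has a closed term $\lambda y_1\dots y_p\,x.\,x$, which we note $\star$.

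We write $\_$ for unused variables. To $E_i$, with $r_i:N\to aN_1\dots N_k$, associate the term
$$e_i=\lambda\_\ \_\ y_1\dots y_k\,s.\ \ y_1\big(\lambda\_\,v_1.\ \cdots\ y_k(\lambda\_\,v_k.\ s\star(M_{r_i}v_1\dots v_k))\cdots\big).$$
The first two abstractions correspond to $B_{i-1}$ and $m$, and the first is omitted if $i=1$. The category $\Gamma_a\backslash z$ takes its arguments from right to left, so we give $a$ the term
$$\lambda d.\ d\ \star\ e_1\cdots e_l\ \star\ (\lambda\_\,u.\,u).$$

In a proof described by Lemma 4, the terms of the side sequents are discarded. Let $M$ be the term of the chosen derivation from $N$. By induction on that derivation, the proof with the lexical terms substituted reduces to $\lambda s.\,s\star M$.

Let $\top$ be any closed term of type $t$, for instance a reading of some sentence. Take the goal recipe $\lambda y.\ y\,(\lambda\_\,v\,\_.\ q\,v)\,\top$. Applied to $\lambda s.\,s\star M$, it reduces to $qM$. The readings are therefore exactly those of the system. ∎

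#### 3.3.3 Wirings

A loop-free wiring can discard nothing, and the side sequents may have several proofs. We must cancel their effect, and also make one fixed recipe behave differently for each rule. The same lemma serves both purposes.

A *box* $X\to Y$ has entrances indexed by $X$ and exits indexed by $Y$. It is later filled with a bijection. A *network* on a set $W$ of tracks is a sequence of layers, each of which is a fixed permutation of $W$ or a box acting on some of the tracks. A network has no loop, however its boxes are filled.

**Lemma 5** *Let $X,Y,Z$ be finite sets, and let $\mathcal I$ be a non-empty set of bijections $X\to Y$, any two of which differ by an even permutation. Let $F$ be any map from $\mathcal I$ to the alternating group $\mathrm{Alt}(Z)$, and let $d\in\{0,1\}$.*

*For every large enough $\nu$, there is a network on a set $W\supseteq Z$, with $\nu+d$ boxes $X\to Y$ and $\nu$ boxes $Y\to X$, that has the following property. For all $g\in\mathcal I$, when the former boxes are filled with $g$ and the latter with $g^{-1}$, the network realises $F(g)$ on $Z$ and the identity on $W\setminus Z$.*

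**Proof** Identify $Y$ with $X$ through one member of $\mathcal I$. Let $W$ be the disjoint union of $Z$, $X$ and five more points. The group $A=\mathrm{Alt}(W)$ is simple and non-abelian, and it contains $\mathcal I$ and $\mathrm{Alt}(Z)$. Extend $F$ arbitrarily to a map $A\to A$.

By the theorem of Maurer and Rhodes [14], every map from a finite non-abelian simple group to itself is given by a word in constants and one variable $\xi$. The group $A^A$ of all these maps is a finite direct power of $A$, so it equals its commutator subgroup. Hence $\xi\mapsto F(\xi)\xi^{-d}$ is given by a product of commutators of words, in which the exponent sum of $\xi$ is $0$.

So $F$ is given by a word of exponent sum $d$. Pad this word with factors $\xi\xi^{-1}$, and read its letters as layers. ∎

To *insert* a track into a wire, we cut the wire and join its two halves to the two ends of the track.

**Proof (of sufficiency in Theorem 1, parts 2 and 3)** We treat the two parts together. In case 3, the Greibach system is loop-free.

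*(a) Padding.* We first arrange that every $\tau(N)$ has an output of each colour. For each $\theta$, add to each $\tau(N)$ an input $N^-$ and an output $N^+$ of colour $\theta$. Add to $f_r$ the wires
$$N^-\to N_1^-,\qquad N_j^+\to N_{j+1}^-\ \ (1\le j<k),\qquad N_k^+\to N^+,$$
or just $N^-\to N^+$ if $k=0$. Add $N_0^+\to N_0^-$ to $q$. In a complete derivation, the new wires form one loop of each colour, which passes through every rule occurrence. In case 2 this is harmless.

In case 3 we remove these loops. Replace the nonterminals by pairs $(N,T)$ with $T\subseteq\Theta$, and start from $(N_0,\Theta)$. Replace each rule by the rules
$$(N,T)\to a\,(N_1,T_1)\dots(N_k,T_k),$$
where $T$ is the disjoint union of $T_0,\dots,T_k$ and all colours of $T_0$ occur in $\tau(a)$. For each $\theta\in T_0$, exchange in this rule the sinks of one new $\theta$-wire and one old $\theta$-wire.

In a complete derivation, exactly one exchange is made for each colour. It merges the loop into a path without changing the ends of that path. By fullness, every former derivation can be annotated in this way. The new system is thus loop-free and generates the same relation.

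In both cases, we apply Section 3.3.1 to the resulting system.

*(b) Types.* Let $\nu$ be large. For each new basic category $b\ne c$, let $h(b)$ be a type with $\nu$ inputs and $\nu+d$ outputs of each colour $\theta$, where $d=1$ if $b=x_\theta$ and $d=0$ otherwise. Such types exist, because
$$(y_1,\dots(y_p,((o_1,\dots(o_{p'},y_0)\dots),o_0))\dots)$$
has inputs $y_0,\dots,y_p$ and outputs $o_0,\dots,o_{p'}$. We choose $h(c)$ in step (e). Until then we use the assignment $h_0$, which agrees with $h$ except that $h_0(c)$ is empty. Let $\varepsilon$ be given by Lemma 3 for $h_0$.

The count of $h(H_N)$ is the vector of exponent sums of $\phi(N)$. It equals $Count(\tau(N))$, since any derivation from $N$ provides a wiring from the types of its words to $\tau(N)$. Also, $h(H_N)$ contains $h(z)$. For large $\nu$ we can therefore embed the ports of $\tau(N)$ into those of $h(H_N)$, preserving colours, inputs and outputs. In each colour there remain equally many inputs $y_1,\dots,y_p$ and outputs $o_1,\dots,o_p$.

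Let $o_0$ be the image of an output $o$ of $\tau(N)$ of that colour. Define two wirings as follows.

- $up_N:\tau(N)\Rightarrow h(H_N)$ follows the embedding and has the wires $y_j\to o_j$.
- $down_N:h(H_N)\Rightarrow\tau(N)$ follows the embedding backwards, except that it has the wires $o_{j-1}\to y_j$ and $o_p\to o$ in place of $o_0\to o$.

Then $down_N\circ up_N=id$, without loops. By Lemma 2, $up_N$ and $down_N$ have the same sign. Exchanging two $\theta$-outputs of $h(H_N)$ in both wirings changes $\mathrm{sgn}_\theta$ and preserves the composite. So this common sign can be chosen freely. Put
$$f'_r=up_N\circ f_r\circ(id,down_{N_1},\dots,down_{N_k}).$$

*(c) Signs (case 3 only).* For a derivation from $N$, add up $\mathrm{sgn}(f_r)+\delta(a)$ over its rule occurrences. By (Par) and Lemma 2, the total is $\delta_0+\mathrm{sgn}(q)$ for every complete derivation. Exchanging subderivations shows that, in general, the total depends only on $N$. Calling it $\beta(N)$, we get
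$$\mathrm{sgn}(f_r)=\delta(a)+\beta(N)+\textstyle\sum_j\beta(N_j). \tag{2}$$
Choose $\mathrm{sgn}(up_N)=\beta(N)+\varepsilon(H_N)$.

In a complete derivation decorated with the wirings $up$ and $down$, these wirings cancel in pairs and no loop appears. So none appears in forming $f'_r$, and Lemma 2 gives
$$\mathrm{sgn}(f'_r)=\delta(a)+\varepsilon(H_N)+\textstyle\sum_j\varepsilon(H_{N_j}). \tag{3}$$

*(d) One recipe for each rule.* For each rule $r$ of $a$, we build $p_r:\tau(a)\Rightarrow h_0(K_a)$ with two properties:

- $h_0(\pi_g)\circ p_r=f'_r$ for all $g\in\mathcal I_r$, without loops in case 3;
- $\mathrm{sgn}(p_r)$ depends only on $a$.

The ports of $\tau(a)$ and the outer ports of $h_0(K_a)$ are exactly the ports of $f'_r$. We start by wiring them as in $f'_r$.

In case 2, join the inner ports to each other in any colour-preserving way. They only produce loops. The inner link on $m$ provides at least two sinks of each colour, so we can obtain $\mathrm{sgn}(p_r)=0$.

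In case 3, fix $b\neq c$ and $\theta$. In $h_0(\pi_g)$, the inner links on $b$ become $\nu+d$ copies of $g_b$ and $\nu$ copies of $g_b^{-1}$ in colour $\theta$, one for each $\theta$-port of $h(b)$. View these copies as filled boxes. Their entrances are sinks of the recipe and their exits are sources, so the recipe may connect them as it likes.

Apply Lemma 3 with the basic categories themselves as colours. The proofs $\pi_g$, for $g\in\mathcal I_r$, have the same sequent and the same outer links. Hence any two of the bijections $g_b$ differ by an even permutation. These bijections do not depend on $\nu$, and there are finitely many choices of $r,b,\theta$. So one large $\nu$ allows us to apply Lemma 5, with $Z=\emptyset$, to all of them.

Each network obtained realises the identity for all $g\in\mathcal I_r$. Insert its tracks, one after the other, into a $\theta$-wire of $f'_r$. Such a wire exists because $h(H_N)$ has ports of every colour. The wires lying outside the boxes form $p_r$, and the first property holds. By Lemma 2, Lemma 3 and (3),
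$$\mathrm{sgn}(p_r)=\mathrm{sgn}(f'_r)+\mathrm{sgn}(h_0(\pi_g))=\delta(a)+\varepsilon(K_a).$$

*(e) One recipe for each word.* Let $h(c)$ have $\nu'$ inputs and $\nu'$ outputs of each colour, with $\nu'$ large. None of the previous choices depends on $\nu'$.

Fix $a$ and $\theta$. The wirings $p_{r_1},\dots,p_{r_l}$ have the same set $Z$ of $\theta$-sources, the same $\theta$-sinks and the same sign. So $p_{r_1}^{-1}p_r\in\mathrm{Alt}(Z)$ for every rule $r$ of $a$.

Let $\mathcal I$ be the set of all $g_c$, for $g\in\mathcal I_r$ and $r$ a rule of $a$. The category $c$ occurs in no $H_N$. By Lemma 3, again with basic categories as colours, all the $\pi_g$ have the sign of $K_a$ in colour $c$. So any two members of $\mathcal I$ differ by an even permutation. Since $g_c$ determines $r$, we may define
$$F(g_c)=p_{r_1}^{-1}p_r\qquad(g\in\mathcal I_r).$$

Apply Lemma 5, with $d=0$, to the boxes provided by the $\theta$-ports of $h(c)$. Join each source $\zeta\in Z$ to the start of track $\zeta$, and the end of that track to the sink $p_{r_1}(\zeta)$. Insert the tracks of $W\setminus Z$ into one of these wires.

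Doing this for every colour defines $p_a:\tau(a)\Rightarrow h(K_a)$. When the boxes of $c$ are filled according to $g\in\mathcal I_r$, the wiring $p_a$ reduces to $p_r$ without loops. Hence $h(\pi_g)\circ p_a=f'_r$, without loops in case 3.

*(f) The grammar.* Take the entries $\langle a,K_a,p_a\rangle$ and the goal $\langle H_{N_0},\,q\circ down_{N_0}\rangle$. All new basic categories have non-basic types, so $h$ extends to a typing function.

By Lemma 4, an analysis is a derivation together with a choice of inner matchings. Composing each $p_a$ with its inner links gives $f'_r$, whatever this choice. The outer links then compose the $f'_r$ as in the derivation. Each $down_N\circ up_N$ cancels, and what remains is the reading of the derivation. In case 3, none of these steps creates a loop. ∎

### 3.4 Examples and Consequences for Learning

We first consider three ways of violating the restriction of [6]. We take $h(T)=e$, $h(CN)=(e,t)$ and identity recipes.

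**Example 2 (Determiners)** *The categories $S/(T\backslash S)$ and $(S/T)\backslash S$ both have image $T$. Both are derivable from $T$ with the same wiring, so by Lemma 3 they have the same $\varepsilon$. These equalities persist after division by $CN$.*

*The proof of necessity uses only the images and the values of $\varepsilon$. So a grammar whose only ambiguity is this pair of determiner categories satisfies (FG) and (Par). If its relation is full, it has a rigid loop-free equivalent, with all its scope readings preserved.*

**Example 3 (Subject and Object)** *Give "follows" both $(T\backslash S)/T$ and $T\backslash(S/T)$. These categories have the same image, so (FG) holds. But "John follows Mary" now has the two readings of Example 1. They differ by a transposition, so (Par) fails. A rigid wired equivalent exists, and none is loop-free.*

*More generally, exchanging two adjacent words while keeping the wires changes $\mathrm{sgn}_\theta$ by the product of their $\theta$-counts. So whenever a rigid loop-free grammar gives the same reading to two orders of the same word occurrences, the occurrences of odd $\theta$-count are permuted evenly. No such grammar allows both "subject object verb" and "object subject verb" with the same words and the same roles, when the two nouns have type $e$.*

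**Example 4 (Inversion)** *Give "sings" both $T\backslash S$ and $S/T$. Under (FG), $\phi(\text{John})$ and $\phi(\text{sings})$ would commute, and so would be powers of one element. But their counts $e$ and $t-e$ are linearly independent. This grammar has no rigid wired equivalent, although it has a rigid equivalent with λ-terms.*

Condition (Par) is decidable. For a loop-free Greibach system, it holds exactly when the equations (2) have a solution $\delta,\beta$ over $\mathbb Z_2$. Necessity was shown in step (c), and sufficiency follows by adding up (2) over a derivation. When (Par) fails, the cost in ambiguity is bounded.

**Corollary 1** *Let $G$ be loop-free, and let $R(G)$ be full and satisfy (FG). Then $G$ is equivalent to a loop-free grammar with at most $2^{|\Theta|}$ entries per word.*

**Proof** In a loop-free Greibach system for $G$, replace the word $a$ of each rule $r$ by the pair $(a,\mathrm{sgn}(f_r))$, with the same type. The new relation is full and satisfies (FG). By Lemma 2, it satisfies (Par) with $\delta(a,s)=s$. Apply Section 3.3, and then merge the copies of each word. ∎

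We finally return to learning. With a full stop, each rigid grammar built above satisfies the restriction of [6], whose learner is shown the *shifted* types $h(K_a)$. Suppose instead that the learner is given the original types $\tau(a)$, and also the complete reading of each example.

**Theorem 2** *Let $R$ be an infinite full relation generated by a rigid loop-free grammar. Every finite subset of $R$ is generated by a rigid loop-free grammar over the same typed vocabulary. Consequently, the rigid loop-free grammars over this vocabulary are not identifiable in the limit from positive pairs (sentence, reading).*

**Proof** By Theorem 1, $R$ satisfies (FG) and (Par), and so does every subset. A finite subset is generated by a loop-free Greibach system. For each of its pairs $(a_1\dots a_n,f)$, take a rule $N_0\to a_1N_{a_2}\dots N_{a_n}$ with wiring $f$. For each word, take a rule $N_a\to a$ with the identity wiring, and let $q$ be the identity. Section 3.3 turns this system into a rigid loop-free grammar.

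The class thus contains an infinite set together with all its finite subsets. By Gold's argument [8], such a class is not identifiable in the limit. ∎

A name, an intransitive verb and an iterable adverb already provide such a relation over $\Theta=\{e,t\}$.

## 4 Conclusion

We have determined when lexical ambiguity can be removed from a Lambek Grammar without changing its meanings, if the types and the goal category may be changed. Unrestricted λ-terms always suffice, and wirings meet one obstruction. Loop-free wirings meet exactly two on full relations. For learning, the shifted type of a word carries information about its syntax that its original type and the readings of the examples cannot replace.

Three limits should be noted. For shifts by linear λ-terms, we prove that (FG) and (Par) are necessary, but not that they are sufficient. We give no decision procedure for (FG) with several basic types; with only one, it always holds. Finally, the categories we construct are very large, and we do not know how small they can be made.

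## References

[1] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164, 1989.

[2] J. van Benthem. *Language in Action: Categories, Lambdas and Dynamic Logic*. North-Holland, 1991.

[3] R. Bonato and C. Retoré. Learning rigid Lambek grammars and minimalist grammars from structured sentences. In *Proc. of Learning Language in Logic*, p. 23–34, 2001.

[4] S. Clark, J. Hockenmaier and M. Steedman. Building deep dependency structures with a wide-coverage CCG parser. In *Proc. of ACL*, 2002.

[5] B. Coecke, M. Sadrzadeh and S. Clark. Mathematical foundations for a compositional distributional model of meaning. *Linguistic Analysis*, 36, 2010.

[6] D. Dudau Sofronie and I. Tellier. A study of learnability of Lambek grammars from typed examples. Grappa, Université Lille 3 and INRIA Futurs.

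[7] A. Foret and Y. Le Nir. On limit points for some variants of rigid Lambek grammars. In *Proc. of ICGI*, LNAI 2484, p. 106–119, 2002.

[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] N. Gurski and N. Johnson. Invertibility and parity in symmetric monoidal categories. arXiv:2604.15142, 2026.

[10] M. Kanazawa. *Learnable Classes of Categorial Grammars*. CSLI Publications, 1998.

[11] M. Kanazawa and S. Salvati. The string-meaning relations definable by Lambek grammars and context-free grammars. In *Formal Grammar*, LNCS 8036, 2013.

[12] G. M. Kelly and S. Mac Lane. Coherence in closed categories. *Journal of Pure and Applied Algebra*, 1:97–140, 1971.

[13] S. Kuznetsov. The Lambek calculus with iteration: two variants. In *Proc. of WoLLIC*, 2017, arXiv:1705.07309; and Complexity of the infinitary Lambek calculus with Kleene star. *Review of Symbolic Logic*, 14, 2021, arXiv:2005.00404.

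[14] W. D. Maurer and J. L. Rhodes. A property of finite simple non-abelian groups. *Proceedings of the AMS*, 16:552–554, 1965.

[15] R. Moot and C. Retoré. *The Logic of Categorial Grammars*. LNCS 6850, 2012.

[16] B. Partee and M. Rooth. Generalized conjunction and type ambiguity. In *Meaning, Use, and Interpretation of Language*, de Gruyter, p. 361–383, 1983.

[17] M. Pentus. The conjoinability relation in Lambek calculus and linear logic. *Journal of Logic, Language and Information*, 3:121–140, 1994.

[18] M. Pentus. Product-free Lambek calculus and context-free grammars. *Journal of Symbolic Logic*, 62:648–660, 1997.

[19] D. J. Rosenkrantz. Matrix equations and normal forms for context-free grammars. *Journal of the ACM*, 14:501–507, 1967.

[20] A. N. Safiullin. Derivability of admissible rules with simple premises in the Lambek calculus. *Moscow University Mathematics Bulletin*, 62(4), 2007.

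[21] M. Vishnikin and A. Okhotin. Categorial grammars with unique category assignment. arXiv:2505.14559, 2025.
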